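# The Number of Rules a Pi-Sigma Network Needs to Replace the Center of Gravity in a First-Order Takagi-Sugeno System

Claude

*Autonomous unpublished manuscript*

**Abstract** A Pi-Sigma network evaluates a first-order Takagi-Sugeno system with Gaussian memberships without dividing by the total firing strength. We determine what this simplification costs in rules, in the worst case over all input dimensions. Consider a normalized system with at most $n$ rules, on inputs where its consequents are bounded by $1$ and its firing strengths are at least $e^{-\Lambda}$. For $n\ge2$, $100^{-n}\le\varepsilon\le1/100$ and $\Lambda\ge\ln^2(n/\varepsilon)$, the worst-case number of Pi-Sigma rules needed for accuracy $\varepsilon$ is
$$\exp\Theta\big(\sqrt{n\ln(1/\varepsilon)}\,\ln\ln\Lambda+\ln\Lambda\big).$$
The upper bound holds in the uniform norm, and the lower bound holds for the root-mean-square error on a finite training set. The weights of the Pi-Sigma network are unrestricted in both bounds.

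**Keywords** first-order Takagi-Sugeno system; Pi-Sigma network; center of gravity; number of rules; approximate rank.

**MR(2020) Subject Classification** 41A46; 93C42; 68Q11

## 1. Introduction

A Takagi-Sugeno (T-S) system [1] usually returns the center of gravity of its rule outputs, which is their weighted sum divided by the total firing strength. Such systems can be implemented by Pi-Sigma networks [2]. Liu, Yang, Yang and Wu [3], following [4], omit the division, and they prove convergence results for gradient training of the resulting network. The omission makes the gradient cheaper for a given number of rules. We ask what it does to the number of rules: how large must the network of [3] be to reproduce a center-of-gravity system with $n$ rules?

Both forms are universal approximators [5, 6], and the effects of normalization have been examined qualitatively and experimentally [7, 8]. We know of no earlier bound comparing their sizes. For other architectures, Ni et al. [9] pose an analogous question about layer normalization, and Opazo [10] separates softmax attention from nonnegative kernel attention.

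The closest quantitative results come from communication complexity. Razborov's work [11] shows that the set-disjointness matrix on $n$ elements has approximate rank $e^{\Omega(\sqrt n)}$. Sherstov [12], Shi and Zhu [13], and Lee and Zhang [14] extended such bounds to block-composed functions. The block relevant here is the comparison of two numbers, and these theorems do not capture its precision in the range we need. Theorem 8 of [14] uses the uniform distribution, under which comparison contributes only a constant factor to the exponent. Theorem 10 of [14] allows other distributions, but at constant error it requires a block of discrepancy $O(n^{-1/2})$.

In this paper we find the logarithm of the worst-case rule count up to absolute constant factors. The result holds jointly in the number of rules, the accuracy and the steepness of the memberships, throughout the range stated in the abstract. For example, with fixed accuracy and $\Lambda$ a fixed positive power of $n$, the count is $(\ln n)^{\Theta(\sqrt n)}$. We also show that the cost is still $e^{\Theta(\sqrt n)}$ at fixed small accuracy when the omitted denominator is at least $1$.

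Section 2 describes the two models, and Section 3 defines the rule cost. Section 4 states the theorem, Section 5 proves it, and Section 6 concludes.

## 2. First-order Takagi-Sugeno systems with and without normalization

### 2.1. The center-of-gravity system

A *rule base* in $m$ inputs consists of finitely many rules. Rule $i$ has an exponent, a firing strength and a consequent, given by
$$q_i(\mathbf x)=\sum_{l=1}^m b_{li}^2(x_l-a_{li})^2,\qquad h_i(\mathbf x)=e^{-q_i(\mathbf x)},\qquad y_i(\mathbf x)=p_{0i}+\sum_{l=1}^m p_{li}x_l. \tag{1}$$
As in [3], the $a_{li}$ are centers and the $b_{li}$ are reciprocal widths. All parameters are real. The value $b_{li}=0$ means that rule $i$ has no premise on $x_l$. The center-of-gravity output is
$$Y(\mathbf x)=\frac{\sum_i h_i(\mathbf x)y_i(\mathbf x)}{\sum_i h_i(\mathbf x)}. \tag{2}$$

### 2.2. The Pi-Sigma network

A *Pi-Sigma network* has its own $N\ge1$ rules $(\tilde h_i,\tilde y_i)$ of the form (1), and its output is
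$$F(\mathbf x)=\sum_{i=1}^N\tilde h_i(\mathbf x)\tilde y_i(\mathbf x). \tag{3}$$
We use two elementary properties.

1) If all $\alpha_j\ge0$ and $y$ is affine, then $y(\mathbf x)\exp(-\sum_j\alpha_jq_j(\mathbf x))$ is a single term of (3). To see this, complete the square in each variable and absorb the constant factor into $y$.

2) Split the inputs into two groups, $\mathbf x=(\mathbf x',\mathbf x'')$. Any matrix of values $F(\mathbf x',\mathbf x'')$, with rows indexed by $\mathbf x'$ and columns by $\mathbf x''$, has rank at most $2N$. Indeed, each term has the form $h'(\mathbf x')h''(\mathbf x'')\big(y'(\mathbf x')+y''(\mathbf x'')\big)$.

## 3. The rule cost of omitting the center of gravity

A *training set* for (2) is a finite list of inputs $\mathbf x^1,\dots,\mathbf x^J$, with repetitions allowed, together with the targets $Y(\mathbf x^j)$. The *error* of a network on this set is
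$$\Big(\frac1J\sum_{j=1}^J\big(F(\mathbf x^j)-Y(\mathbf x^j)\big)^2\Big)^{1/2}.$$
This equals $\sqrt{2E(\mathbf W)/J}$, where $E$ is the function minimized in [3]. For a given rule base, put
$$X_\Lambda=\{\mathbf x:\ |y_i(\mathbf x)|\le1\text{ and }q_i(\mathbf x)\le\Lambda\text{ for all }i\},$$
$$X^\delta=\Big\{\mathbf x:\ |y_i(\mathbf x)|\le1\text{ for all }i,\text{ and }\sum_ih_i(\mathbf x)\ge\delta\Big\}.$$

**Definition 3.1** *The rule cost $\mathcal N(n,\Lambda,\varepsilon)$ is the least $N$ with the following property. For every rule base with at most $n$ rules, in any number of inputs, and every training set in $X_\Lambda$, some Pi-Sigma network with at most $N$ rules has error at most $\varepsilon$.*

**Remark 3.1** The bound on the consequents fixes the scale of the output. The parameter $\Lambda$ already occurs in the analysis of [3]. If $\|\mathbf a_i\|,\|\mathbf b_i\|\le C_0$ and $\|\mathbf x\|\le M$, as assumed there, then $q_i\le C_0^2(C_0+M)^2$.

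**Remark 3.2** Simulation in the other direction is cheap. Given (3), multiply its consequents by $K=\lceil N/\varepsilon\rceil$, and add $K$ rules with firing strength $1$ and consequent $0$. The center of gravity is then $KF/(K+\sum_i\tilde h_i)$, which is within $\varepsilon$ of $F$ wherever $|F|\le1$.

## 4. Rule-count theorem

The matching bounds use the following assumption.

**(B)** $n\ge2$, $\ 100^{-n}\le\varepsilon\le1/100$, and $\Lambda\ge\ln^2(n/\varepsilon)$.

We write
$$L=\ln(1/\varepsilon),\qquad \kappa=\ln(n/\varepsilon),\qquad H=\sqrt{nL}\,\ln\ln\Lambda+\ln\Lambda .$$
Under (B) we have $4<L<5n$, $\Lambda>28$ and $\ln\ln\Lambda>1$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Theorem** *There are absolute constants $c,C>0$ for which the following statements hold.*

(i) *Assume* (B). *For every rule base with at most $n$ rules, in any number of inputs, some Pi-Sigma network with at most $e^{CH}$ rules satisfies $|F-Y|\le\varepsilon$ on $X_\Lambda$.*

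(ii) *Assume* (B). *There are a rule base with at most $n$ rules and at most $2n$ inputs, and a training set in $X_\Lambda$, on which every Pi-Sigma network with error at most $\varepsilon$ has at least $e^{cH}$ rules. Consequently,*
$$cH\le\ln\mathcal N(n,\Lambda,\varepsilon)\le CH .$$

(iii) *Let $n\ge2$, $0<\varepsilon\le1/100$ and $0<\delta\le n$. For every rule base with at most $n$ rules, some Pi-Sigma network with at most $n^C\exp(CL\sqrt{n/\delta})$ rules satisfies $|F-Y|\le\varepsilon$ on $X^\delta$. If $\delta\le1$, there are such a rule base and a training set in $X^\delta$ on which error at most $\varepsilon$ requires at least $c\,e^{c\sqrt n}$ rules.*

Some lower restriction on $\Lambda$ is necessary in (ii). A base of $n$ rules has $X_\Lambda\subset X^\delta$ for $\delta=ne^{-\Lambda}$. By (iii), its cost is therefore polynomial in $n$ when $\Lambda$ and $\varepsilon$ are fixed.

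## 5. Proof of the rule-count theorem

We prove three lemmas and then treat the three statements in turn.

For a polynomial $P(t)=\sum_jc_j(t/n)^j$, put $\|P\|_*=\sum_j|c_j|$. This norm is submultiplicative. Let $T_k$ be the Chebyshev polynomial, and define the polynomial
$$S_k(t)=\frac{n\,\big(1-T_k(1-2t/n)\big)}{2k^2t}.$$
Then
$$\deg S_k=k-1,\qquad S_k(0)=1,\qquad 0\le S_k(t)\le\frac n{k^2t}\ \ (0<t\le n),\qquad \|S_k\|_*\le7^k. \tag{4}$$
The last bound follows from $T_{k+1}(z)=2zT_k(z)-T_{k-1}(z)$ and $\|1-2t/n\|_*=3$.

The first lemma is a variant of the small-error polynomials of [15, 16]. It bounds the sum of the errors.

**Lemma 5.1** *Under* (B), *there is a polynomial $P$ such that*
$$P(0)=1,\qquad\sum_{r=1}^{n}|P(r)|\le\frac\varepsilon4,\qquad\deg P\le C\sqrt{nL},\qquad\|P\|_*\le e^{C\sqrt{nL}}.$$

**Proof** Let $r_0=\lceil2L\rceil$ and $k=\lceil e\sqrt{n/r_0}\,\rceil$, and set
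$$P(t)=S_k(t)^{r_0+2}\prod_{j=1}^{r_0}\Big(1-\frac tj\Big).$$
Then $P(0)=1$, and $P$ vanishes at $1,\dots,r_0$. For an integer $r$ with $r_0<r\le n$, the product has modulus $\binom{r-1}{r_0}$. Hence (4) gives
$$|P(r)|\le\Big(\frac{r_0}{e^2r}\Big)^{r_0+2}\Big(\frac{er}{r_0}\Big)^{r_0}=e^{-r_0-4}\,\frac{r_0^2}{r^2}.$$
These bounds sum to at most $r_0e^{-r_0-4}\le e^{-r_0/2-4}\le\varepsilon/4$.

Since $r_0\le Cn$, we have $\deg P\le r_0+k(r_0+2)\le C\sqrt{nL}$. Finally, $\ln(1+x)\le\sqrt x$ gives
$$\ln\|P\|_*\le k(r_0+2)\ln7+\sum_{j=1}^{r_0}\sqrt{n/j}\le C\sqrt{nL}.\qquad\square$$

The second lemma is the standard sampling argument of Maurey, as used by Barron [17], in a uniform form.

**Lemma 5.2** *Let $A,\Omega\ge1$ and $0<\gamma\le1/2$. Let $\varphi$ be a random function on $[0,A]^n$ that is bounded by $1$ in modulus and is $\Omega$-Lipschitz for the maximum norm. Then some average of at most $(nA\Omega/\gamma)^C$ realizations of $\varphi$ is uniformly within $\gamma$ of $\mathbb E\varphi$.*

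**Proof** Take a $\gamma/(4\Omega)$-net with at most $(5A\Omega/\gamma)^n$ points. By Hoeffding's inequality, the average of $K$ independent copies deviates by more than $\gamma/2$ at a given point with probability at most $2e^{-K\gamma^2/8}$. For $K=\lceil8\gamma^{-2}(1+n\ln(5A\Omega/\gamma))\rceil$, some average is therefore within $\gamma/2$ on the whole net. The Lipschitz bound adds at most $\gamma/2$ elsewhere. $\square$

The third lemma is a weighted, mean-square version of the lower-bound method of [11–14]. The dual measure and the use of extra signs to obtain orthogonality come from that method.

Let $I$ be a finite set. Let $\nu$ be a probability distribution on $I\times I$ whose two marginals equal the same strictly positive distribution $\rho$. Let $\sigma$ take the values $\pm1$ on the support of $\nu$. Suppose that, for some $R\ge\sqrt2$ and all complex $f,g$,
$$\Big|\sum_{s,t}\nu(s,t)\sigma(s,t)f(s)g(t)\Big|\le R^{-1}\|f\|_{L^2(\rho)}\|g\|_{L^2(\rho)}. \tag{5}$$
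Put $\bar I=I\times\{\pm1\}$. For $u,v\in\bar I^k$, write $u_i=(s_i,\alpha_i)$ and $v_i=(t_i,\beta_i)$. Call $(u,v)$ *supported* if $\nu(s_i,t_i)>0$ for all $i$. Say that $u_i$ and $v_i$ *collide* if $\sigma(s_i,t_i)\alpha_i\beta_i=-1$.

**Lemma 5.3** *Assume* (5), *$0<\varepsilon\le1/100$ and $L\le40k$. Let inputs $(\mathbf x'(u),\mathbf x''(v))$ be given for $u,v\in\bar I^k$, with $0\le Y\le1$ at all of them. For supported pairs, suppose that $Y\le\varepsilon$ if there is a collision and $Y\ge1-\varepsilon$ if there is none. Then there is a training set made of these inputs on which every Pi-Sigma network with error at most $\varepsilon$ has*
$$N\ge\tfrac18\,\varepsilon^2R^{\,c\sqrt{kL}}.$$

**Proof** *Step 1: a dual measure.* Let $d$ be the least degree of a polynomial $p$ with $|p(x)-x^k|\le8\varepsilon$ on $[0,1]$. We recall the classical bound for $d$ (see [18], and [19] for this form of the argument).

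Put $\gamma=e^{L/k}-1$, so that $\gamma\le CL/k$. Then $|p|\le9\varepsilon$ on $[0,1/(1+\gamma)]$. The extremal property of Chebyshev polynomials gives
$$0.92\le p(1)\le9\varepsilon\,T_d(1+2\gamma)\le9\varepsilon\, e^{2d\sqrt\gamma}.$$
Since $0.92/(9\varepsilon)\ge\varepsilon^{-1/2}$, it follows that
$$d\ge\frac{L}{4\sqrt\gamma}\ge c\sqrt{kL}. \tag{6}$$

The best approximation of degree $d-1$ has error greater than $8\varepsilon$. Put $x=(1+z)/2$ and normalize the divided difference at $d+1$ alternation points. This gives a finitely supported signed measure $\psi$ on $[-1,1]$, of total variation $1$, with
$$\int z^j\,d\psi=0\quad(0\le j<d),\qquad\int\Big(\frac{1+z}2\Big)^kd\psi>8\varepsilon. \tag{7}$$

*Step 2: a family of contractions.* For complex $z$, define
$$\nu_z\big((s,\alpha),(t,\beta)\big)=\tfrac14\,\nu(s,t)\big(1+z\,\sigma(s,t)\alpha\beta\big).$$
For $z\in[-1,1]$, $\nu_z^{\otimes k}$ is a probability distribution on supported pairs. Under it, the probability of no collision is $((1+z)/2)^k$.

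Let $\bar\rho$ be the product of $\rho$ and the uniform distribution on signs. Write $f(s,\alpha)=f_0(s)+\alpha f_1(s)$, and decompose $g$ in the same way. Then
$$\sum\nu_zfg=\sum\nu f_0g_0+z\sum\nu\sigma f_1g_1 .$$
For $|z|\le R$, Cauchy-Schwarz and (5) bound the modulus of this expression by
$$\|f_0\|\|g_0\|+\|f_1\|\|g_1\|\le\|f\|_{L^2(\bar\rho)}\|g\|_{L^2(\bar\rho)}.$$
Spectral norms multiply under tensor products. Hence, for functions $f,g$ on $\bar I^k$,
$$\Big|\sum_{u,v}\nu_z^{\otimes k}(u,v)f(u)g(v)\Big|\le\|f\|_{L^2(\bar\rho^{\otimes k})}\|g\|_{L^2(\bar\rho^{\otimes k})},\qquad|z|\le R. \tag{8}$$

*Step 3: the training set.* Define the probability distributions
$$\lambda_1=\bar\rho^{\otimes k}\times\bar\rho^{\otimes k},\qquad\lambda_2=\int\nu_z^{\otimes k}\,d|\psi|(z).$$
By rational approximation of $(\lambda_1+\lambda_2)/2$, there is a finite list of pairs whose empirical distribution is pointwise at least $(\lambda_1+\lambda_2)/8$. The corresponding inputs form the training set.

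Let $F$ have error at most $\varepsilon$ on this set, and regard $F$ and $Y$ as matrices indexed by $(u,v)$. Then
$$\|F-Y\|_{L^2(\lambda_1)}\le3\varepsilon,\qquad\|F-Y\|_{L^2(\lambda_2)}\le3\varepsilon. \tag{9}$$

*Step 4: the rank.* By property 2), $F$ has rank $r\le2N$. By (9), $\|F\|_{L^2(\lambda_1)}\le2$. The singular value decomposition therefore gives
$$F(u,v)=\sum_{i=1}^r\theta_if_i(u)g_i(v),\qquad\theta_i>0,\qquad\sum_i\theta_i\le2\sqrt r,$$
with unit vectors $f_i,g_i\in L^2(\bar\rho^{\otimes k})$.

By (8), the polynomial $\Phi(z)=\sum_{u,v}\nu_z^{\otimes k}(u,v)F(u,v)$ is bounded by $2\sqrt r$ on $|z|\le R$. Its $j$-th coefficient thus has modulus at most $2\sqrt r\,R^{-j}$. The first part of (7) yields
$$\int\Phi\,d\psi\le\frac{2\sqrt r\,R^{-d}}{1-1/R}\le7\sqrt r\,R^{-d}.$$
On the other hand, (9) and the hypothesis on $Y$ show that $F$ is within $4\varepsilon$, in $L^1(\lambda_2)$, of the indicator of no collision. The second part of (7) then gives $\int\Phi\,d\psi\ge4\varepsilon$. Hence $2N\ge r\ge\varepsilon^2R^{2d}/4$, and (6) finishes the proof. $\square$

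**Proof of Statement (i)** We write the proof for exactly $n$ rules. With fewer rules, only the ranges of the indices change.

For $\mathbf q\in[0,\Lambda]^n$, let $\pi_i(\mathbf q)=e^{-q_i}/\sum_je^{-q_j}$, so that $Y=\sum_iy_i\pi_i$. We shall construct real linear combinations $G_i$ of functions $e^{-\boldsymbol\alpha\cdot\mathbf q}$, $\boldsymbol\alpha\in[0,\infty)^n$, such that
$$\sum_i|G_i-\pi_i|\le\varepsilon\quad\text{on }[0,\Lambda]^n. \tag{10}$$
By property 1), $F=\sum_iy_i(\mathbf x)G_i(\mathbf q(\mathbf x))$ is then a Pi-Sigma network with one rule for each term of each $G_i$. By (10), it is within $\varepsilon$ of $Y$ on $X_\Lambda$.

*Step 1: removing the division.* We use the classical description of $\pi_i$ by a race of exponential clocks. That degree of order $\sqrt n$ should suffice to select the winner is suggested by quantum minimum finding [20].

Let $\mathcal E_1,\dots,\mathcal E_n$ be independent exponential variables of mean $1$. Put
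$$\tau_j=e^{q_j}\mathcal E_j,\qquad Z_i=\#\{j:\tau_j<\tau_i\}.$$
Then $\pi_i=\mathbb P(Z_i=0)$. With $P$ from Lemma 5.1, set $\tilde\pi_i=\mathbb EP(Z_i)$. Almost surely, $(Z_1,\dots,Z_n)$ is a permutation of $(0,\dots,n-1)$. Therefore
$$\sum_i|\tilde\pi_i-\pi_i|\le\sum_{r=1}^{n-1}|P(r)|\le\frac\varepsilon4. \tag{11}$$

Expand $P(Z_i)$ in the indicators of the events $\tau_j<\tau_i$. Given $\xi=\ln\mathcal E_i$, these events are independent and have probabilities $g(q_i-q_j+\xi)$, where $g(t)=1-\exp(-e^t)$. Thus
$$\tilde\pi_i(\mathbf q)=\mathbb E_\xi\sum_{S\not\ni i,\ |S|\le\deg P}c_S\prod_{j\in S}g(q_i-q_j+\xi),\qquad\sum_S|c_S|\le\|P\|_*. \tag{12}$$

*Step 2: a Fourier representation.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $g_\xi(t)=g(t+\xi)\chi(t/\Lambda)$. Since $|q_i-q_j|\le\Lambda$, each factor in (12) equals $g_\xi(q_i-q_j)$.

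The function $g$ takes values in $[0,1]$, and $g',g'',g'''$ are integrable. Hence, uniformly in $\xi$,
$$\|g_\xi\|_{L^1}\le4\Lambda,\qquad\|g_\xi'\|_{L^1}+\|g_\xi'''\|_{L^1}\le C.$$
It follows that $|\hat g_\xi(w)|\le C\min\{\Lambda,|w|^{-1},|w|^{-3}\}$, and so
$$\int(1+2|w|)\,|\hat g_\xi(w)|\,dw\le C\ln\Lambda .$$

Apply Fourier inversion to each factor in (12). The frequencies $w_j$, $j\in S$, combine into $\boldsymbol\omega=\sum_{j\in S}w_j(\mathbf e_i-\mathbf e_j)$, where the $\mathbf e_j$ are the coordinate vectors. Moreover, $1+\|\boldsymbol\omega\|_1\le\prod_{j\in S}(1+2|w_j|)$. We obtain complex measures $\mu_i$ such that, on $[0,\Lambda]^n$,
$$\tilde\pi_i(\mathbf q)=\int e^{\mathrm i\boldsymbol\omega\cdot\mathbf q}\,d\mu_i(\boldsymbol\omega),$$
and
$$\int(1+\|\boldsymbol\omega\|_1)\,d|\mu_i|\le\|P\|_*(C\ln\Lambda)^{\deg P}\le B:=e^{C\sqrt{nL}\,\ln\ln\Lambda}. \tag{13}$$

*Step 3: finitely many frequencies.* Put $\gamma=\varepsilon/(4n)$ and $\Omega=B/\gamma$. By (13), discarding the frequencies with $\|\boldsymbol\omega\|_1>\Omega$ changes $\tilde\pi_i$ by at most $\gamma$. The real part of what remains has the form
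$$B_i\,\mathbb E\cos(\boldsymbol\omega\cdot\mathbf q+\phi),$$
where $0\le B_i\le B$ and $(\boldsymbol\omega,\phi)$ is random with $\|\boldsymbol\omega\|_1\le\Omega$. Apply Lemma 5.2 with accuracy $\gamma/B$. It replaces the expectation by an average of $K\le(nB\Lambda/\varepsilon)^C$ cosines, with a further error of at most $\gamma$.

*Step 4: from cosines to Gaussians.* For each selected frequency, write $\boldsymbol\omega=\boldsymbol\omega^+-\boldsymbol\omega^-$ in positive and negative parts, and put
$$z_\pm=\exp\big(-\boldsymbol\omega^\pm\cdot\mathbf q/(\Omega\Lambda)\big)\in[1/e,1].$$
The cosine equals $\cos(\Omega\Lambda\ln(z_-/z_+)+\phi)$, which is a function of only two variables. Extend it to $[0,1]^2$ by replacing $z_\pm$ with $\max\{z_\pm,1/e\}$. The extension is $e\Omega\Lambda$-Lipschitz in each variable.

Its Bernstein polynomial of degree $D$ in each variable therefore has error at most $e\Omega\Lambda/\sqrt D$. This is at most $\gamma/B$ for $D=\lceil(e\Omega\Lambda B/\gamma)^2\rceil$. Every monomial in $z_+,z_-$ has the form $e^{-\boldsymbol\alpha\cdot\mathbf q}$ with $\boldsymbol\alpha\ge0$.

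Replacing each cosine by this polynomial gives $G_i$ with $|G_i-\tilde\pi_i|\le3\gamma$. Together with (11), this proves (10). The number of rules is at most
$$nK(D+1)^2\le(nB\Lambda/\varepsilon)^C\le e^{CH},$$
because $\ln(n/\varepsilon)\le C\sqrt{nL}$ under (B). $\square$

**Proof of Statement (ii)** We give one example for each term of $H$. Assume first that $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is a sufficiently large absolute constant.

*Step 1: the term $\sqrt{nL}\ln\ln\Lambda$.* Suppose $n\ge5$, and let $k=\lfloor(n-1)/4\rfloor$. Then $n\le8k$ and $L\le40k$.

Take inputs $x_0$ and $x'_{i\eta},x''_{i\eta}$, where $1\le i\le k$ and $\eta=(\eta_1,\eta_2)\in\{\pm1\}^2$. Define $4k+1\le n$ rules by
$$q_0=x_0^2,\quad y_0=1;\qquad q_{i\eta}=(x'_{i\eta})^2+(x''_{i\eta})^2,\quad y_{i\eta}=0. \tag{14}$$
Then $Y=\big(1+\sum_{i,\eta}e^{q_0-q_{i\eta}}\big)^{-1}$.

Put $K=\lfloor\Lambda/(4\kappa)\rfloor$, so that $K\ge\lfloor\sqrt\Lambda/4\rfloor$ by (B). On $I=\{1,\dots,K\}$, let $\nu(s,s)=0$ and
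$$\nu(s,t)=\frac1{\zeta|s-t|},\qquad\sigma(s,t)=\operatorname{sgn}(s-t)\qquad(s\ne t),$$
where $\zeta$ is the normalizing constant. This weight is the classical witness for the logarithmic norm of triangular truncation [21]. Its marginal satisfies
$$\zeta\rho(s)=\sum_{j=1}^{s-1}\frac1j+\sum_{j=1}^{K-s}\frac1j\ge\ln K.$$
Hilbert's inequality [22] states that $\big|\sum_{s\ne t}f(s)g(t)/(s-t)\big|\le\pi\|f\|_{\ell^2}\|g\|_{\ell^2}$. Hence (5) holds with $R=(\ln K)/\pi$. For large $\Lambda_0$ we have $R\ge\sqrt{\ln\Lambda}\ge\sqrt2$.

Encode $u$ and $v$ by nonnegative inputs with $x_0^2=\kappa K$ and
$$(x'_{i\eta})^2=\begin{cases}\kappa\big(\frac K2+\eta_1\eta_2(s_i-\frac K2)\big),&\alpha_i=\eta_1,\\2\kappa K,&\alpha_i\ne\eta_1,\end{cases}$$
$$(x''_{i\eta})^2=\begin{cases}\kappa\big(\frac K2-\eta_1\eta_2(t_i-\frac K2)\big),&\beta_i=\eta_2,\\2\kappa K,&\beta_i\ne\eta_2.\end{cases}$$
The right sides are nonnegative, and all exponents are at most $4\kappa K\le\Lambda$. So these inputs lie in $X_\Lambda$. We place the constant input $x_0$ in the first group.

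For $\eta=(\alpha_i,\beta_i)$ we have $q_{i\eta}-q_0=\kappa\alpha_i\beta_i(s_i-t_i)$. For every other $\eta$ we have $q_{i\eta}-q_0\ge\kappa$. On a supported pair, a collision therefore gives $Y\le e^{-\kappa}\le\varepsilon$. If there is no collision, then $Y\ge(1+ne^{-\kappa})^{-1}\ge1-\varepsilon$.

Lemma 5.3 provides a training set on which error at most $\varepsilon$ forces
$$\ln N\ge c\sqrt{nL}\,\ln\ln\Lambda-2L-\ln8.$$
Since $2L+\ln8\le3\sqrt{5nL}$, a large enough $\Lambda_0$ gives
$$\ln N\ge c\sqrt{nL}\,\ln\ln\Lambda. \tag{15}$$

*Step 2: the term $\ln\Lambda$.* Kalai, Moitra and Valiant [23] proved that a nontrivial linear combination of $j$ univariate Gaussian densities with distinct variances has at most $2(j-1)$ real zeros. We need the following consequence. If
$$f(x)=\sum_{i=1}^N(\alpha_i+\beta_ix)e^{-b_i^2(x-a_i)^2} \tag{16}$$
has real parameters and $w\in\mathbb R$, then $f-w$ has at most $4N$ sign changes.

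Indeed, replace the factor $x$ by $(e^{\gamma x}-1)/\gamma$ and let $\gamma\to0$. This shows that $f-w$ is a pointwise limit of combinations of $2N+1$ functions $e^{\mu x-\tau x^2}$ with $\tau\ge0$. A further perturbation makes the $\tau$ positive and distinct. Any finite number of strict sign changes persists in a close enough approximation, which proves the claim.

Now take two rules, with $q_1=x_1^2$, $y_1=1$, $q_2=x_2^2$ and $y_2=0$. Put $K=\lfloor\Lambda\rfloor$ and use the inputs $(\sqrt s,\sqrt t)\in X_\Lambda$, $1\le s,t\le K$. At these inputs,
$$Y(s,t)=\frac1{1+e^{s-t}},\qquad Y(t,t)-Y(t+1,t)>0.2.$$
Let half of the training set be uniform on all pairs $(s,t)$. Let the other half be uniform on the pairs $(t,t)$ and $(t+1,t)$ with $t<K$.

Suppose $F$ has error at most $1/100$. Its mean-square error on each half is then at most $2\cdot10^{-4}$. The first half gives, as in Lemma 5.3,
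$$F(s,t)=\sum_{i=1}^r\theta_if_i(s)g_i(t),\qquad r\le2N,\qquad\theta_i>0,\qquad\sum_i\theta_i\le2\sqrt r,$$
where each $f_i$ and $g_i$ has mean square $1$. Each $f_i$ is a linear combination of columns of $F$, so it has the form (16) in the variable $x=\sqrt s$.

By the second half, $(F-Y)(t,t)-(F-Y)(t+1,t)$ has mean square at most $8\cdot10^{-4}$. Hence
$$F(t,t)-F(t+1,t)\ge0.1 \tag{17}$$
for at least $0.92(K-1)$ values of $t$.

Put $A=4\sqrt r$. At most $3K/16$ values of $t$ have $|f_i(t)|$, $|f_i(t+1)|$ or $|g_i(t)|$ greater than $A$ for some $i$. Removing them leaves a set $\mathcal T$ of at least $K/2$ values satisfying (17).

Each level $w\in[-A,A]$ lies strictly between $f_i(t)$ and $f_i(t+1)$ for at most $4N$ values of $t$. Integration over $w$ gives
$$\sum_{t\in\mathcal T}|f_i(t)-f_i(t+1)|\le8AN.$$
Summing (17) over $\mathcal T$, we obtain
$$\frac K{20}\le2\sqrt r\cdot A\cdot8AN=256\,r^{3/2}N.$$
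Thus $N\ge c\Lambda^{2/5}$, and for large $\Lambda_0$,
$$\ln N\ge\tfrac15\ln\Lambda. \tag{18}$$

*Step 3: combining the bounds.* Let $\Lambda\ge\Lambda_0$. If $n\ge5$, the larger of the bounds (15) and (18) is at least $cH$. If $n\le4$, then $H\le C\ln\Lambda$, and (18) suffices.

If $\Lambda<\Lambda_0$, then (B) bounds $n$, $L$ and $H$ by absolute constants, so it is enough to force $N\ge2$. Use the two rules of Step 2, with $y_2=-1$, at the collinear inputs $(-2,1)$, $(0,1)$, $(2,1)$. The targets have signs $-,+,-$ and moduli greater than $0.4$. A single rule changes sign at most once along a line, so its error exceeds $1/100$. $\square$

**Proof of Statement (iii)** For the upper bound, let $k=\lceil\sqrt{en/\delta}\,\rceil$ and $r_0=\lceil2L\rceil$, and define the polynomial
$$U(t)=\frac{1-S_k(t)^{r_0}}t.$$
By (4), $|1-tU(t)|\le\varepsilon^2$ on $[\delta,n]$, $\deg U\le kr_0$, and $\|U\|_*\le B:=7^{kr_0}$.

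Expanding $U(\sum_ih_i)$ writes it as $B'\,\mathbb E\varphi(\mathbf h)$, where $0\le B'\le B$ and $\varphi$ is a random signed monomial of degree at most $kr_0$. Such a monomial is $kr_0$-Lipschitz on the unit cube. By Lemma 5.2, there is a polynomial $V(\mathbf h)$ with at most $(nB/\varepsilon)^C$ monomials that is within $\varepsilon/(2n)$ of $U(\sum_ih_i)$ on that cube.

By property 1), $F=V(\mathbf h)\sum_ih_iy_i$ is a Pi-Sigma network with at most $n^C\exp(CL\sqrt{n/\delta})$ rules. On $X^\delta$ we have $|Y|\le1$ and $|\sum_ih_iy_i|\le n$. Hence $|F-Y|\le\varepsilon^2+\varepsilon/2\le\varepsilon$.

For the lower bound we may take $\varepsilon=1/100$. After decreasing $c$, we may also assume $n>400$. Put $k=\lfloor(n-1)/400\rfloor$. Let $I=\{0,1\}$, let $\nu$ be uniform, and let $\sigma(s,t)=(-1)^{st}$. The matrix $\sigma$ has spectral norm $\sqrt2$, so (5) holds with $R=\sqrt2$.

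Use the rules (14), with $\eta$ now ranging over the four elements of $\bar I$, and list each rule $(i,\eta)$ one hundred times. This gives $400k+1\le n$ rules. Choose the inputs as follows:

- $x_0=0$;
- $x'_{i\eta}=0$ if $\eta=u_i$, and $x'_{i\eta}=\sqrt\kappa$ otherwise;
- $x''_{i\eta}=0$ if $\eta$ collides with $v_i$, and $x''_{i\eta}=\sqrt\kappa$ otherwise.

Since $h_0=1$, these inputs lie in $X^\delta$ for every $\delta\le1$. A collision gives $Y\le1/101$. If there is no collision, then $Y\ge(1+ne^{-\kappa})^{-1}\ge0.99$. Lemma 5.3 now gives $N\ge c\,e^{c\sqrt n}$. $\square$

**Remark 5.1** The bound (15) and the lower bound in (iii) use only property 2) of the approximating network. They remain true if that network may use arbitrary membership functions in place of Gaussians.

## 6. Conclusion

Omitting the center of gravity simplifies each gradient step, but it can raise the number of rules superpolynomially. Under Assumption (B), the worst-case count is $\exp\Theta(\sqrt{n\ln(1/\varepsilon)}\ln\ln\Lambda+\ln\Lambda)$. The lower bound concerns the error function of [3] and holds for all weights, so no choice of learning algorithm avoids it. By contrast, $N$ unnormalized rules with output bounded by $1$ are reproduced to accuracy $\varepsilon$ by $O(N/\varepsilon)$ normalized rules.

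These are worst-case statements. The examples for the $\sqrt n$ terms have a number of inputs proportional to $n$ and very large training sets, and the networks in the upper bounds may have very large consequents. We have not determined the constants in the exponent, the exact order for $\Lambda<\ln^2(n/\varepsilon)$, or the cost when the weights of the approximating network are bounded.

## References

[1] T. TAKAGI, M. SUGENO. *Fuzzy identification of systems and its applications to modeling and control.* IEEE Trans. Syst. Man Cybern., 1985, **15**(1): 116–132.

[2] Yaochu JIN, Jingping JIANG, Jing ZHU. *Neural network based fuzzy identification and its application to modeling and control of complex systems.* IEEE Trans. Syst. Man Cybern., 1995, **25**(6): 990–997.

[3] Yan LIU, Jie YANG, Dakun YANG, Wei WU. *A modified gradient-based neuro-fuzzy learning algorithm for Pi-Sigma network based on first-order Takagi-Sugeno system.* J. Math. Res. Appl., 2014, **34**(1): 114–126.

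[4] Wei WU, Long LI, Jie YANG, et al. *A modified gradient-based neuro-fuzzy learning algorithm and its convergence.* Inform. Sci., 2010, **180**(9): 1630–1642.

[5] L.-X. WANG, J. M. MENDEL. *Fuzzy basis functions, universal approximation, and orthogonal least-squares learning.* IEEE Trans. Neural Networks, 1992, **3**(5): 807–814.

[6] J. PARK, I. W. SANDBERG. *Universal approximation using radial-basis-function networks.* Neural Comput., 1991, **3**(2): 246–257.

[7] R. SHORTEN, R. MURRAY-SMITH. *Side effects of normalising radial basis function networks.* Int. J. Neural Syst., 1996, **7**(2): 167–179.

[8] G. BUGMANN. *Normalized Gaussian radial basis function networks.* Neurocomputing, 1998, **20**: 97–110.

[9] Yunhao NI, Yuxin GUO, Jie LUO, et al. *Activation-adjacent layer normalization: effects on approximation power.* arXiv:2610.21527, 2026.

[10] V. OPAZO. *Three tokens force exponential feature rank in nonnegative kernel attention.* arXiv:2608.11427, 2026.

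[11] A. A. RAZBOROV. *Quantum communication complexity of symmetric predicates.* Izv. Math., 2003, **67**(1): 145–159.

[12] A. A. SHERSTOV. *The pattern matrix method.* SIAM J. Comput., 2011, **40**(6): 1969–2000.

[13] Yaoyun SHI, Yufan ZHU. *Quantum communication complexity of block-composed functions.* Quantum Inf. Comput., 2009, **9**: 444–460.

[14] T. LEE, Shengyu ZHANG. *Composition theorems in communication complexity.* arXiv:1003.1443, 2010.

[15] J. KAHN, N. LINIAL, A. SAMORODNITSKY. *Inclusion-exclusion: exact and approximate.* Combinatorica, 1996, **16**(4): 465–477.

[16] H. BUHRMAN, R. CLEVE, R. DE WOLF, C. ZALKA. *Bounds for small-error and zero-error quantum algorithms.* Proc. 40th IEEE FOCS, 1999, 358–368.

[17] A. R. BARRON. *Universal approximation bounds for superpositions of a sigmoidal function.* IEEE Trans. Inform. Theory, 1993, **39**(3): 930–945.

[18] D. J. NEWMAN, T. J. RIVLIN. *Approximation of monomials by lower degree polynomials.* Aequationes Math., 1976, **14**: 451–455.

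[19] A. AGGARWAL, J. ALMAN. *Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation.* arXiv:2205.06249, 2022.

[20] C. DÜRR, P. HØYER. *A quantum algorithm for finding the minimum.* arXiv:quant-ph/9607014, 1996.

[21] S. KWAPIEŃ, A. PEŁCZYŃSKI. *The main triangle projection in matrix spaces and its applications.* Studia Math., 1970, **34**: 43–68.

[22] G. H. HARDY, J. E. LITTLEWOOD, G. PÓLYA. *Inequalities.* 2nd ed., Cambridge University Press, 1952.

[23] A. T. KALAI, A. MOITRA, G. VALIANT. *Efficiently learning mixtures of two Gaussians.* Proc. 42nd ACM STOC, 2010, 553–562.
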